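# A Schwarz Theorem for Empirical Likelihood with a Diverging Number of Estimating Equations

Claude

*Autonomous unpublished manuscript*

*Abstract:* Information criteria based on empirical likelihood take their form from the BIC. Empirical likelihood is not a sampling density, however, and it has been unclear whether these criteria approximate the posterior probabilities of any prior. We show that they do. Conditioning a Dirichlet process on the estimating equations gives a proper prior whose posterior is an explicit integral over imaginary Lagrange multipliers. We prove a finite-sample expansion of the resulting model probabilities. Its leading term is the empirical likelihood-based consistent information criterion (ELCIC). For $L$ bounded estimating equations and $n$ observations, the expansion holds simultaneously over all correct candidates when $L=o(n^{1/2})$, and this rate cannot be improved. The posterior selects the true model among as many as $2^L$ candidates when $L\le n^{1/2-\delta}$. It can be inconsistent with only two candidates when $L\gg(n\log n)^{1/2}$. For fixed $L$, the expansion needs only second moments of the estimating functions, which may be nonsmooth.

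## 1. Introduction

The Bayesian information criterion rests on the theorem of Schwarz (1978), which identifies it as the leading part of a log posterior probability. Many models are specified only through estimating equations and have no likelihood to which that theorem could apply. The usual substitute is empirical likelihood (Qin and Lawless, 1994; Owen, 2001), from which Kolaczyk (1995) and Variyath, Chen and Abraham (2010) built selection criteria.

Chen, Wang, Wu and Li (2020) proposed ELCIC and proved its consistency in fixed dimension. They motivated it by integrating the empirical likelihood ratio over both the parameter and the Lagrange multiplier. That integral is not a marginal density of the data. The integrand has a minimum in the multiplier, so their expansion contains a factor which, as they observe, may be infinite. They also left diverging dimension open.

The Bayesian status of empirical likelihood is an old question. Lazar (2003) proposed inserting it into Bayes' formula, and Chang, Tang and Zhu (2025) developed a penalized version for high dimensions. Schennach (2005) derived a different, exponentially tilted likelihood from a limit of nonparametric priors. Chib, Shin and Simoni (2018) proved selection consistency for that likelihood. Grendár and Judge (2009) connected empirical likelihood with posterior modes at the large-deviation scale, which is too coarse to detect a $\log n$ penalty.

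Other authors place a prior on the distribution itself. They use the Bayesian bootstrap (Rubin, 1981; Chamberlain and Imbens, 2003), modified Dirichlet processes (Doss, 1985; Kitamura and Otsu, 2011), or a finite support (Bornn, Shephard and Solgi, 2019). Li, Kankanala and Ročková (2026) proved Bernstein–von Mises theorems for a projected Dirichlet posterior. To our knowledge, none of this work derives an empirical likelihood criterion from the exact model probabilities of a proper nonparametric prior, even in fixed dimension.

We give such a derivation and determine how many equations it allows. The starting point is to move the multiplier integral of Chen et al. (2020) to the imaginary axis. With a weight determined by the prior, it then gives an exact posterior density, and the empirical likelihood multiplier approximates its saddlepoint.

Several ingredients have precedents. The exact formula combines the density ratio of Dickey (1971) with the transform for Dirichlet means of Cifarelli and Regazzini (1990). Monti and Ronchetti (1993) related empirical likelihood to saddlepoint approximations, and Owen (2001, Chapter 9) noted parallels with the Bayesian bootstrap. Tiapkin et al. (2022) analysed the saddlepoint for scalar Dirichlet means. Our Lemma 1 is a gamma-process counterpart of estimates by Barvinok and Hartigan (2010) and Barvinok and Rudelson (2021).

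Section 2 constructs the prior and states the expansion and the consistency results. Section 3 treats a regression model and shows that the dimension condition is sharp. Section 4 discusses limitations. All proofs are in the Supplementary Material.

## 2. Methodology

### 2.1 Empirical Likelihood and the Exact Posterior

Let $D=(D_1,\dots,D_n)$ be observations in a Polish space $\mathcal X$. Each of finitely many candidates $M$ has a $p$-dimensional parameter set $\Theta_M$ and an estimating function $g(x,\gamma)\in\mathbb R^L$. The number $L$ is common to all candidates. Write $g_i=g(D_i,\gamma)$ and $\bar g(\gamma)=n^{-1}\sum_i g_i$. The negative log empirical likelihood ratio and the criterion are

$$
l(\gamma)=\sup_\lambda\sum_{i=1}^n\log(1+\lambda^\top g_i),\qquad 
\mathrm{ELCIC}(M)=2\inf_{\Theta_M}l+p\log n .
$$

The supremum is over multipliers that make every $1+\lambda^\top g_i$ positive. Chen et al. (2020) replace the infimum by the value at a plug-in estimator, and our theorems quantify the effect of doing so.

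Let $\alpha$ be a measure on $\mathcal X$ with finite mass $A$, and let $G$ be a gamma process with shape $\alpha$. Then $F=G/G(\mathcal X)$ is a Dirichlet process (Ferguson, 1973). Independently, draw $(M,\gamma)$ with density proportional to a positive integrable weight $\omega_M(\gamma)$. When $p=0$, integration over $\Theta_M$ means evaluation. We impose the equations by conditioning on

$$
\Big\|\int g(x,\gamma)\,G(dx)\Big\|\le\eta \tag{2.1}
$$

and letting $\eta\downarrow0$. Given $F$, the observations are independent with law $F$. Define

$$
\varphi_\gamma(t)=\exp\Big\{-\int\log(1+\mathrm it^\top g)\,d\alpha\Big\},\qquad
m_n(\gamma)=\frac1{(2\pi)^L}\int_{\mathbb R^L}\frac{\varphi_\gamma(t)\,dt}{\prod_{i=1}^n(1+\mathrm it^\top g_i)} .
$$

**Condition 1.** (Base Measure) We have $A>L$. The integrals $\int\|g\|^2d\alpha$ and $\int|\varphi_\gamma(t)|\,dt$ are bounded over $(M,\gamma)$. For every $(M,\gamma)$ and $u\ne0$, $\alpha\{u^\top g>0\}>0$.

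The requirement on $\varphi_\gamma$ holds if, for some $\delta>0$,

$$
\alpha\{|u^\top g|>\delta\}\ge L+1\quad\text{for all unit }u\text{ and all }(M,\gamma), \tag{2.2}
$$

because then $|\varphi_\gamma(t)|\le(1+\delta^2\|t\|^2)^{-(L+1)/2}$.

**Theorem 1.** *Under Condition 1, the law of $(M,\gamma,F)$ given (2.1) converges weakly, as $\eta\downarrow 0$, to a proper prior under which $\int g(x,\gamma)F(dx)=0$ almost surely. We have $m_0>0$. The prior density of $(M,\gamma)$ is proportional to $m_0\omega_M$, and its posterior density is proportional to $m_n\omega_M$. In particular,*

$$
P(M\mid D)\propto\int_{\Theta_M}m_n(\gamma)\,\omega_M(\gamma)\,d\gamma . \tag{2.3}
$$

We use (2.3) as the posterior for every data set. If the sampling law is dominated by $\alpha$, all versions of the posterior agree with it almost surely. To obtain a prescribed prior density for $(M,\gamma)$, take $\omega_M$ to be that density divided by $m_0$. The choice $\omega_M\equiv1$ corresponds to the flat prior of Chen et al. (2020).

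### 2.2 Expansion of the Posterior under the Variable Selection Framework

Let $\Theta\subset\mathbb R^d$ be compact and convex, with $d\le L$. A candidate is a subset $M\subset\{1,\dots,d\}$ of size $p$, and $\Theta_M$ consists of the points of $\Theta$ supported on $M$. The candidate is *correct* if it contains the support $M_0$ of the true value $\gamma_0$.

We assume that $g$ is twice continuously differentiable in $\gamma$, with derivatives bounded on the support of $\alpha$ for each $n$. Dots denote derivatives along a unit vector $v\in\mathbb R^d$.

**Condition 2.** (Regularities) There are numbers $B\ge1$ and $b\ge L$ such that, for all $\gamma\in\Theta$ and all unit $u,v$:

(a) $\|g(x,\gamma)\|^2\le b$ at the observations and on the support of $\alpha$;

(b) $n/B\le\sum_i(u^\top g_i)^2\le Bn$ and $\sum_i\{(u^\top\dot g_i)^2+|u^\top\ddot g_i|\}\le Bn$;

(c) $\int\{1+(u^\top g)^2+(u^\top\dot g)^2\}\,d\alpha\le BL$;

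(d) each $\log\omega_M$ is $BL$-Lipschitz.

**Condition 3.** (Identifiability) The ball of radius $1/B$ about $\gamma_0$ lies in $\Theta$, and $\|\bar g(\gamma_0)\|^2\le BL/n$. Also, $\|\bar g(\gamma)-\bar g(\gamma_0)\|\ge\|\gamma-\gamma_0\|/B$ on $\Theta$.

These conditions concern the observed sample, so the next theorem is deterministic. At $\gamma_0$, put

$$
\hat\Sigma_{11}=n^{-1}\sum_i g_ig_i^\top,\qquad \hat\Sigma_{12}=\partial\bar g/\partial\gamma^\top,\qquad \hat\Omega=\hat\Sigma_{12}^\top\hat\Sigma_{11}^{-1}\hat\Sigma_{12}.
$$

Let $\hat\Omega_M$ be the principal submatrix indexed by $M$. Let $\hat\gamma_M$ minimize $l$ on $\Theta_M$, and let $\Lambda_M=2l(\gamma_0)-2l(\hat\gamma_M)$.

**Theorem 2.** *Assume Conditions 1–3 and set $\epsilon=(Lb/n)^{1/2}$. There are $\epsilon_0,C>0$, depending only on $B$, such that if $\epsilon\le\epsilon_0$, then every correct candidate satisfies*

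$$
-2\log P(M\mid D)=\mathrm{ELCIC}(M)+C_n+\tilde C_M+R_M . \tag{2.4}
$$

*Here $C_n$ does not depend on $M$, and*

$$
\tilde C_M=\log\det\hat\Omega_M-p\log(2\pi)-2\log\omega_M(\gamma_0),\qquad
|R_M|\le C\{(p+1)\epsilon^{1/2}+\epsilon\Lambda_M^{1/2}\}.
$$

*Moreover:*

(i) *Given $M$, the posterior of $\gamma$ and the pseudo-posterior proportional to $e^{-l}\omega_M$ are both within total variation distance $Cp\epsilon^{1/2}$ of $N\{\hat\gamma_M,(n\hat\Omega_M)^{-1}\}$.*

(ii) *Using a plug-in value $\tilde\gamma\in\Theta_M$ with $\|\tilde\gamma-\gamma_0\|^2\le L/(n\epsilon)$ increases the criterion by $\{1+O(\epsilon^{1/2})\}\,n(\tilde\gamma-\hat\gamma_M)^\top\hat\Omega(\tilde\gamma-\hat\gamma_M)$.*

When the coordinates of $g$ are bounded, we can take $b=O(L)$, and $\epsilon\to0$ means $L=o(n^{1/2})$. The part of ELCIC that depends on $M$ is $p\log n-\Lambda_M$. The remainder is $o(1+p+\Lambda_M)$, uniformly over all correct candidates, including those with $p=L$. The term $\tilde C_M$ is the finite part of the constant found by Chen et al. (2020), and their possibly infinite factor does not appear.

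### 2.3 Model Selection Consistency of the Posterior

From now on the observations are independent and identically distributed. Let $\Sigma_{11},\Sigma_{12},\Omega$ denote the population versions of the matrices above.

**Condition 4.** (Sampling) We have $Eg(D_1,\gamma_0)=0$ and $\|g(D_1,\gamma_0)\|^2\le b$ almost surely. With probability tending to one, $\sum_i|u^\top g(D_i,\gamma_0)|^3\le Bn$ for all unit $u$, and, in operator norm,
$$\|\hat\Sigma_{11}-\Sigma_{11}\|+\|\hat\Sigma_{12}-\Sigma_{12}\|\le BL^{-1/2}.$$

**Theorem 3.** *Let $\omega_M\equiv1$, $L\to\infty$ and $Lb\le n^{1-\delta}$ for some $\delta>0$. Assume Conditions 1 and 4, and suppose Conditions 2 and 3 hold with probability tending to one for a fixed $B$. Suppose that $|M_0|$ is bounded and the nonzero entries of $\gamma_0$ are bounded away from zero. Then, with all $2^d$ subsets as candidates, $P(M_0\mid D)\to1$ in probability. With probability tending to one, $M_0$ also minimizes ELCIC.*

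In fixed dimension we can drop boundedness, smoothness and the variable selection structure.

**Condition 5.** (Fixed Dimension) The candidates, $L$, $\alpha$ and the sampling law $P$ are fixed. For each candidate:

(a) $\Theta_M$ is compact, $\omega_M$ is continuous and positive, and $\sup_\gamma\int\|g\|^{L+1}d\alpha<\infty$.

(b) The class $\{g(\cdot,\gamma)\}$ is $P$-Donsker, has a square-integrable envelope, and is $L_2(P)$-continuous in $\gamma$. The matrix $Egg^\top$ is nonsingular for every $\gamma$.

(c) Either $Eg(D_1,\gamma)$ has no zero, or it has a single zero $\gamma_0$, which is interior and at which it has a derivative $\Sigma_{12}$ of rank $p$. In the second case $M$ is called correct.

**Theorem 4.** *Under Conditions 1 and 5, each correct candidate satisfies (2.4) with $R_M=o_p(1)$ and*

$$
\tilde C_M=\log\det\Sigma_{11}+\log\det\Omega-p\log(2\pi)-2\log\omega_M(\gamma_0),
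$$

*where the matrices are those of $M$. The posterior concentrates on the correct candidates of smallest dimension, provided a correct candidate exists.*

*For a correct $M$, put $\gamma^*=\gamma_0-\Omega^{-1}\Sigma_{12}^\top\Sigma_{11}^{-1}\bar g(\gamma_0)$. Given $M$, the total variation distance between the posterior and $N\{\gamma^*,(n\Omega)^{-1}\}$ is $o_p(1)$. Using a root-$n$ consistent plug-in estimator $\tilde\gamma$ increases the criterion by $n(\tilde\gamma-\gamma^*)^\top\Omega(\tilde\gamma-\gamma^*)+o_p(1)$.*

Thus every root-$n$ plug-in version of ELCIC gives the log posterior odds of correct candidates up to $O_p(1)$. Expansion (2.4) holds for it with an $o_p(1)$ remainder exactly when the plug-in estimator is asymptotically efficient.

If (2.2) holds and $g$ is $L_2(\alpha)$-continuous in $\gamma$, then $m_0$ is continuous by dominated convergence. Theorem 4 then covers every prescribed continuous positive prior density for $(M,\gamma)$, and hence the corresponding Bayes factors.

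## 3. Case Studies

**Case 1: A Generalized Linear Mean Model.** Let $Y\in[0,1]$ be a proportion with conditional mean $\mu=\mu(X^\top\gamma_0)$, where $\mu(\cdot)$ is the logistic function. Suppose its conditional variance is at least a fixed positive multiple of $\mu(1-\mu)$. Its distribution is otherwise unspecified.

Let $X\in[-K,K]^L$ have independent coordinates with mean zero and variance one. Take $g=X\{Y-\mu(X^\top\gamma)\}$ and $\omega_M\equiv1$. Let $\Theta$ be a centred ball of fixed radius, with $\gamma_0$ bounded away from its boundary. Let $\alpha$ be uniform on $[-K,K]^L\times[0,1]$, with mass a sufficiently large constant multiple of $L$.

If $L\to\infty$ and $L=o(n^{1/2})$, Conditions 1–4 hold with $b=K^2L$ and probability tending to one (Section S1.6). Theorem 2 therefore applies throughout this range. The dimension requirement of Theorem 3 holds when $L\le n^{1/2-\delta}$.

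**Case 2: Many Uninformative Strata.** This example shows that the condition $L=o(n^{1/2})$ cannot be relaxed. Let $x=(j,s,\vartheta)$, with stratum $j\in\{1,\dots,L\}$, sign $s$ and angle $\vartheta$. With $e_j$ the coordinate vectors, put

$$
g(x,\gamma)=\begin{cases}\sin(\vartheta-\gamma)\,e_1,& j=1,\\ L^{1/2}s\exp\{\sin(\vartheta-\gamma)\}\,e_j,& j\ge2.\end{cases}
$$

Compare $M_0:\gamma=0$ with $M_1:\gamma\in[-1,1]$, taking $\omega_{M_0}=1$ and $\omega_{M_1}=1/2$. Let $\alpha$ be uniform, with mass two in each stratum. Rotation invariance makes $m_0$ constant. The candidates therefore have equal prior probability, and $\gamma$ is uniform under $M_1$.

In the data, $s$ is an independent fair sign. With probability $1/2$, $j=1$ and $\vartheta$ has density $(1+\cos\vartheta)/(2\pi)$. Otherwise $j$ is uniform on $\{2,\dots,L\}$ and $\vartheta=0$. Thus $M_0$ is true.

**Theorem 5.** *Let $L\to\infty$ and $L\log n=o(n)$. Conditions 1–3 hold with $b=e^2L$ and probability tending to one. There is a sequence $Z_n\to N(0,1)$ in distribution such that*

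$$
\mathrm{ELCIC}(M_0)-\mathrm{ELCIC}(M_1)=Z_n^2-\log n+o_p(1).
$$

*If $L/n^{1/2}\to\kappa<\infty$, then*

$$
2\log\frac{P(M_1\mid D)}{P(M_0\mid D)}=(Z_n+2\kappa)^2-\log n+\log(2\pi)+o_p(1).
$$

*If $L/(n\log n)^{1/2}\to\infty$, then $P(M_0\mid D)\to0$ in probability.*

At the boundary, the remainders in (2.4) differ by $4\kappa Z_n+4\kappa^2+o_p(1)$, which vanishes only when $\kappa=0$. Beyond $(n\log n)^{1/2}$, ELCIC remains consistent in this example and the posterior does not. The mechanism resembles the Neyman–Scott problem: each stratum contributes a bounded tilt to the posterior, and the tilts accumulate.

## 4. Discussion

ELCIC is related to the conditioned Dirichlet process as BIC is to a smooth parametric prior. The relation holds with $o(n^{1/2})$ bounded equations and in general no further. Theorems 2 and 4 also show that the pseudo-posterior of Lazar (2003) has the same normal approximation as an exact posterior.

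Three limitations remain. First, our results in diverging dimension need smooth estimating functions that are bounded on the support of $\alpha$. Second, those results concern posterior odds. Passing to Bayes factors introduces the data-free constants $\int m_0\omega_M$, whose growth with $L$ we have not bounded. Third, we do not describe the posterior when every candidate is wrong.

## Supplementary Material

## S1. Technical proofs

### S1.1 Proof of Theorem 1

Fix $(M,\gamma)$. Write $T=G(\mathcal X)$, $Fg=\int g\,dF$ and $Y=T\,Fg$. The variable $T$ has law $\mathrm{Gamma}(A)$ and is independent of $F$. Also, $Ee^{-\mathrm it^\top Y}=\varphi_\gamma(t)$.

For fixed data, let $f_n$ be the density of $Y+\sum_iE_ig_i$, where the $E_i$ are independent standard exponentials. This variable is the integral of $g$ against a gamma process with shape $\alpha+\sum_i\delta_{D_i}$. By Fourier inversion, $f_n$ is continuous and $f_n(0)=m_n(\gamma)$. It is bounded uniformly in the data and in $(M,\gamma)$.

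Let $U_n$ be the law of $D$ before conditioning on (2.1). Given $D$, the measure $F$ is a Dirichlet process with parameter $\alpha+\sum_i\delta_{D_i}$, still independent of $T$. Write $T=VT'$ with independent $V\sim\mathrm{Beta}(A,n)$ and $T'\sim\mathrm{Gamma}(A+n)$. Then $T'Fg$ has conditional density $f_n$. If $v_\eta$ is the volume of a ball of radius $\eta$, it follows that

$$
v_\eta^{-1}P(\|Y\|\le\eta\mid D)\to K_nm_n(\gamma),\qquad K_n=EV^{-L}.
$$

Since $A>L$, the constant $K_n$ is finite and the convergence is bounded. Integrating gives $m_0=K_n\int m_n\,dU_n$.

By Condition 1, the origin is interior to the convex hull of the support of $g$ under $\alpha$. Hence, for some $n$, it is interior to the convex hull of $g_1,\dots,g_n$ with positive $U_n$-probability. On that event $\sum_iE_ig_i$ has an everywhere positive density, so $m_n>0$. Therefore $m_0>0$.

Given (2.1), the density of $D$ with respect to $U_n$ thus converges boundedly to $K_nm_n/m_0$. The limiting laws are consistent and exchangeable, so they have a de Finetti mixing law $\Pi_\gamma$. Convergence in distribution of exchangeable sequences is equivalent to weak convergence of their mixing laws (Kallenberg, 2005, Chapter 3). Hence the conditional law of $F$ converges to $\Pi_\gamma$.

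For any $\delta>0$, independence gives

$$
E\{\|Fg\|^2;\ \|Fg\|>\delta,\ \|Y\|\le\eta\}\le E\|Fg\|^2\,P(T\le\eta/\delta)=O(\eta^A)=o(v_\eta).
$$

So $E(\|Fg\|^2\mid\|Y\|\le\eta)\to0$. This expectation equals that of $g(D_1,\gamma)^\top g(D_2,\gamma)$, which passes to the limit by bounded convergence of the densities. Hence $Fg=0$ almost surely under $\Pi_\gamma$.

Finally, the conditional density of $(M,\gamma)$ is proportional to $\omega_Mv_\eta^{-1}P(\|Y\|\le\eta)$, which converges in $L_1$ to $\omega_Mm_0$. Multiplying by the likelihood $K_nm_n/m_0$ gives (2.3). ∎

### S1.2 Proof of Theorem 2

We use the geometric Brascamp–Lieb inequality (Ball, 1989). If unit vectors $v_i$ and weights $\sigma_i>0$ satisfy $\sum_i\sigma_iv_iv_i^\top=I$, then for nonnegative measurable $f_i$,

$$
\int\prod_if_i(v_i^\top t)^{\sigma_i}\,dt\le\prod_i\Big(\int f_i\Big)^{\sigma_i}. \tag{S1}
$$

The upper bound in the following lemma uses the argument of Barvinok and Rudelson (2021). The change of variables for the lower bound is related to matrix scaling (Barvinok, 2009).

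**Lemma 1.** *Let $G$ be a gamma process with finite shape $\beta$. Suppose $a:\mathcal X\to\mathbb R^L$ satisfies $\int aa^\top d\beta=I$ and $\|a\|^2\le\rho\le1/(4L)$. Then $W=\int a\,dG$ has a continuous density $f$, and*

$$
e^{-4L\rho}\le(2\pi)^{L/2}f(EW)\le(2\pi)^{L/2}\sup f\le e^{2L\rho}.
$$

*Proof.* Let $\chi$ be the characteristic function of $W$. Concavity of the logarithm gives

$$
|\chi(t)|=\exp\Big[-\tfrac12\int\log\{1+(a^\top t)^2\}\,d\beta\Big]\le(1+\rho\|t\|^2)^{-1/(2\rho)}. \tag{S2}
$$

This bound is integrable. Approximate $a$ uniformly by simple functions and standardize them. By (S2), their densities converge uniformly to $f$. It therefore suffices to treat finitely many nonzero vectors $a_i$ with masses $s_i$, under the weaker assumption $\rho\le1/(2L)$. Put $h_i=\|a_i\|^2$, so that $\sum_is_ih_i=L$.

*Upper bound.* With $v_i=a_i/\|a_i\|$, we have

$$
|\chi(t)|\le\prod_i\{1+\rho(v_i^\top t)^2\}^{-s_ih_i/(2\rho)}.
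$$

For $k=1/(2\rho)$, the inequality $\Gamma(k+\frac12)\le k^{1/2}\Gamma(k)$ gives

$$
\int(1+\rho z^2)^{-k}dz=(2\pi k)^{1/2}\,\frac{\Gamma(k-\frac12)}{\Gamma(k)}\le\frac{(2\pi)^{1/2}}{1-\rho}.
$$

Applying (S1) with weights $s_ih_i$ yields

$$
\sup f\le(2\pi)^{-L}\int|\chi|\le(2\pi)^{-L/2}e^{2L\rho}. \tag{S3}
$$

*Lower bound.* Let $\mathsf A$ be the matrix with columns $a_i$, and let $\mathcal K=\{x>0:\mathsf Ax=\mathsf As\}$. Let $\nu$ be the measure on $\mathcal K$ whose density with respect to surface measure is

$$
\det(\mathsf A\mathsf A^\top)^{-1/2}\prod_ix_i^{s_i-1}e^{-x_i}/\Gamma(s_i).
$$

The corresponding integral over the fibre $\mathsf Ax=z$ equals $f(z)$ for almost every $z$, and it is lower semicontinuous in $z$ by Fatou's lemma. Hence $\nu(\mathcal K)\le f(EW)$.

Apply the same reasoning to gamma variables with rates $1-h_i$. Their weighted sum has a characteristic function bounded in modulus by $|\chi|$. Since $-\log(1-h)\le h+h^2$ for $0\le h\le1/2$, (S3) gives

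$$
\int e^{\sum_ih_ix_i}\,d\nu\le(2\pi)^{-L/2}e^{2L\rho}\prod_i(1-h_i)^{-s_i}\le(2\pi)^{-L/2}e^{L+3L\rho}. \tag{S4}
$$

Every positive vector $y$ has a unique representation $y_i=x_i\exp(a_i^\top\theta)$ with $x\in\mathcal K$ and $\theta\in\mathbb R^L$. Indeed, $\theta$ must minimize the strictly convex, coercive function $\sum_i\{y_i\exp(-a_i^\top\theta)+s_ia_i^\top\theta\}$. Put $T=\sum_ix_ia_ia_i^\top$. Splitting coordinates into $\ker\mathsf A$ and its orthogonal complement shows that the Jacobian is

$$
\exp\Big(\sum_ia_i^\top\theta\Big)\det(T)\det(\mathsf A\mathsf A^\top)^{-1/2}.
$$

Integrate the product gamma density in these coordinates and use $\mathsf Ax=\mathsf As$. With $\psi(z)=e^z-1-z$, we obtain

$$
\int J\,d\nu=1,\qquad J(x)=\det(T)\int\exp\Big\{-\sum_ix_i\psi(a_i^\top\theta)\Big\}d\theta. \tag{S5}
$$

Now set

$$
\sigma_i=x_ia_i^\top T^{-1}a_i,\qquad k_i=x_i/\sigma_i,\qquad v_i=T^{-1/2}a_i/\|T^{-1/2}a_i\|.
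$$

Then $\sum_i\sigma_iv_iv_i^\top=I$ and $\sum_i\sigma_i=L$. For every $k>0$,

$$
\int e^{-k\psi(z/\sqrt k)}dz=k^{-1/2}(e/k)^k\,\Gamma(k+1)\le\{2\pi(1+1/k)\}^{1/2}.
$$

For $k\ge1/2$ this follows from Stirling's bound with remainder $1/(12k)$. For $k\le1/2$ it follows from $\Gamma(k+1)\le1$ and $(e/k)^{2k}\le2e$. Substituting $\theta=T^{-1/2}t$ in (S5) and using (S1), we find

$$
J^2\le(2\pi)^L\det(T)\prod_i(1+1/k_i)^{\sigma_i}.
$$

By Jensen's inequality,

$$
\log\det T=\sum_i\sigma_iv_i^\top(\log T)v_i\le\sum_i\sigma_i\log(v_i^\top Tv_i)=\sum_i\sigma_i\log(h_ik_i).
$$

Using $\log z\le z-1$, we conclude that

$$
J^2\le(2\pi)^L\prod_i\{h_i(k_i+1)\}^{\sigma_i}\le(2\pi)^L\exp\Big(\sum_ih_ix_i-L+L\rho\Big).
$$

Finally, (S4), (S5) and the Cauchy–Schwarz inequality give

$$
1\le\nu(\mathcal K)\int J^2d\nu\le f(EW)(2\pi)^{L/2}e^{4L\rho}.\qquad∎
$$

We now prove the theorem. The constants $c,C$ depend only on $B$, and $\epsilon$ is sufficiently small. Put $r=\{L/(n\epsilon)\}^{1/2}$. Then

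$$
br^2=\epsilon,\qquad nr^2=L/\epsilon,\qquad r\le\epsilon^{1/2},\qquad L\le\epsilon n^{1/2}.
$$

Let $U\subset\Theta$ be the ball of radius $r$ about $\gamma_0$. Conditions 2(b) and 3 give $\|\bar g\|\le Cr$ on $U$. They also place the eigenvalues of $\hat\Omega$ in $[c,C]$.

*Step 1: the multiplier and the curvature of $l$.* For $0\le\tau\le1$, let $\beta_\tau=\tau\alpha+\sum_i\delta_{D_i}$. On the ball $\|\lambda\|\le1/(2b^{1/2})$, the function $\int\log(1+\lambda^\top g)\,d\beta_\tau$ has Hessian between $-CnI$ and $-cnI$. For $\gamma\in U$, its gradient at zero has norm at most $n\|\bar g\|+\tau BL\le Cnr$.

It therefore has an interior maximizer $\lambda_\tau$ with $\|\lambda_\tau\|\le Cr$. Call the maximum $l_\tau(\gamma)$. By concavity $l_0=l$, and on $U$,

$$
\|\lambda_0\|\le C\|\bar g\|,\qquad cn\|\bar g\|^2\le l\le Cn\|\bar g\|^2. \tag{S6}
$$

Put $w=(1+\lambda_\tau^\top g)^{-1}$, which is $1+O(\epsilon^{1/2})$, and $S_\tau=\int w^2gg^\top d\beta_\tau$. Differentiating $\int wg\,d\beta_\tau=0$ along $v$ gives

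$$
S_\tau\dot\lambda_\tau=N_\tau:=\int(w\dot g-w^2g\,\lambda_\tau^\top\dot g)\,d\beta_\tau .
$$

By Cauchy–Schwarz, $\|N_\tau\|\le Cn$, so $\|\dot\lambda_\tau\|\le C$.

Take $\tau=0$. Since $|w_i-1|\le2|\lambda_0^\top g_i|$, Cauchy–Schwarz also gives $N_0=\sum_i\dot g_i+O(nr)$. Condition 2(b) makes $\sum_i\dot g_i$ and $\sum_ig_ig_i^\top$ both $Cn$-Lipschitz in $\gamma$, where mixed derivatives are bounded by polarization. Hence $N_0=n\hat\Sigma_{12}v+O(nr)$ and $S_0=n\hat\Sigma_{11}+O(n\epsilon^{1/2})$.

Differentiating $\dot l=\sum_iw_i\lambda_0^\top\dot g_i$ now yields, throughout $U$,

$$
\ddot l=N_0^\top S_0^{-1}N_0+\sum_i\{w_i\lambda_0^\top\ddot g_i-w_i^2(\lambda_0^\top\dot g_i)^2\}
=nv^\top\hat\Omega v\,\{1+O(\epsilon^{1/2})\}. \tag{S7}
$$

*Step 2: the saddlepoint.* For any $\lambda$ with $|\lambda^\top g|\le1/2$, exponential tilting gives

$$
m_n(\gamma)=\exp\Big\{-\int\log(1+\lambda^\top g)\,d\beta_1\Big\}f_\lambda(0). \tag{S8}
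$$

Here $f_\lambda$ is the density of the integral of $g/(1+\lambda^\top g)$ against a gamma process with shape $\beta_1$. Its covariance lies between $cnI$ and $CnI$. After standardization, Lemma 1 applies with $\rho=Cb/n$, so that $L\rho=C\epsilon^2$.

For $\gamma\in U$ and $\lambda=\lambda_1$, this density has mean zero. Thus

$$
\log m_n=-l-k+O(\epsilon^2),\qquad k:=l_1-l_0+\tfrac12\log\det(2\pi S_1). \tag{S9}
$$

We claim that $k$ is $C\epsilon n^{1/2}$-Lipschitz on $U$. By the envelope theorem,

$$
l_1-l_0=\int_0^1\!\!\int\log(1+\lambda_\tau^\top g)\,d\alpha\,d\tau .
$$

By Condition 2(c) and $\|\dot\lambda_\tau\|\le C$, this function and its derivative are both $O(L)$.

For the determinant, take $\tau=1$ and put $h=w^2g^\top S_1^{-1}g$. Then $h\le Cb/n$ and $\int h\,d\beta_1=L$, so $\int h^2d\beta_1\le C\epsilon^2$. The derivative of $\frac12\log\det S_1$ is

$$
-\int hw\,(\dot\lambda_1^\top g+\lambda_1^\top\dot g)\,d\beta_1+\operatorname{tr}\Big(S_1^{-1}\int w^2\dot gg^\top d\beta_1\Big).
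$$

The first term is $O(\epsilon n^{1/2})$ by Cauchy–Schwarz. The second is the trace of an $L\times L$ matrix of bounded operator norm. Since $L\le\epsilon n^{1/2}$, the claim follows.

These bounds and (S6) also give $m_n(\gamma_0)\ge e^{-CL}n^{-L/2}$.

*Step 3: the tails.* For $\gamma\notin U$, Condition 3 gives $\|\bar g\|\ge c\|\gamma-\gamma_0\|$. Take $\lambda=c_1r\bar g/\|\bar g\|$ with $c_1$ small. Since $\log(1+z)\ge z-z^2$ for $|z|\le1/2$,

$$
l(\gamma)\ge\sum_i\log(1+\lambda^\top g_i)\ge cnr\|\gamma-\gamma_0\|. \tag{S10}
$$

The contribution of $\alpha$ to the exponent in (S8) is $O(L)$. The upper bound of Lemma 1 therefore gives $m_n(\gamma)\le n^{-L/2}\exp(CL-cnr\|\gamma-\gamma_0\|)$. As $nr\|\gamma-\gamma_0\|\ge L/\epsilon$, we obtain

$$
m_n(\gamma)\le m_n(\gamma_0)\exp(-cnr\|\gamma-\gamma_0\|),\qquad\gamma\notin U. \tag{S11}
$$

For a correct $M$, the same bound holds for $m_n\omega_M$, because $L\le\epsilon nr$. Split the exponent in half and use $\int_{\mathbb R^p}e^{-a\|t\|}dt\le(2p^{1/2}/a)^p$. This gives

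$$
\int_{\Theta_M\setminus U}m_n\omega_M\le(m_n\omega_M)(\gamma_0)\,n^{-p/2}e^{-cL/\epsilon}. \tag{S12}
$$

*Step 4: integration.* Since $l(\gamma_0)\le CL$, (S10) places $\hat\gamma_M$ in $U$. Then (S6) and Condition 3 give $\|\hat\gamma_M-\gamma_0\|\le C\epsilon^{1/2}r\le r/2$. So $\hat\gamma_M$ is stationary in $\Theta_M$. Now (S7) proves (ii) and shows that $\Lambda_M\ge cn\|\hat\gamma_M-\gamma_0\|^2$. By Step 2,

$$
\log(m_n\omega_M)(\hat\gamma_M)=\log(m_n\omega_M)(\gamma_0)+\Lambda_M/2+O(\epsilon\Lambda_M^{1/2}+\epsilon^2). \tag{S13}
$$

For $\gamma=\hat\gamma_M+n^{-1/2}t\in U\cap\Theta_M$, (S7) and Step 2 give

$$
\log(m_n\omega_M)(\gamma)=\log(m_n\omega_M)(\hat\gamma_M)-\tfrac12t^\top\hat\Omega_Mt+O\{\epsilon^{1/2}(1+\|t\|^2)\}.
$$

The range of $t$ contains the ball of radius $n^{1/2}r/2$. A centred normal law with covariance at most $CI$ has mass at most $Cp/(nr^2)\le C\epsilon$ outside that ball. Hence

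$$
\int_{\Theta_M}m_n\omega_M=(m_n\omega_M)(\hat\gamma_M)\Big(\frac{2\pi}n\Big)^{p/2}(\det\hat\Omega_M)^{-1/2}\exp[O\{(p+1)\epsilon^{1/2}\}]. \tag{S14}
$$

Here the tail (S12) contributes a relative error of at most $e^{CL-cL/\epsilon}\le\epsilon$. Combining (S13) and (S14) proves (2.4).

On $U\cap\Theta_M$, the log ratio of the posterior density to the normal density in (i) is $O\{\epsilon^{1/2}(p+\|t\|^2)\}$. Integrating $(1-\text{ratio})_+$ against the normal law proves (i) for the posterior. The same argument applies to $e^{-l}\omega_M$, using (S7) and (S10). ∎

### S1.3 Proof of Theorem 3

Work on the event where the conditions hold. At $\gamma_0$, the equation for $\lambda=\lambda_0$ can be written as

$$
0=n\bar g-n\hat\Sigma_{11}\lambda+\sum_iw_i(\lambda^\top g_i)^2g_i .
$$

By Hölder's inequality, Condition 4 and (S6), the last sum has norm $O(n\|\lambda\|^2)=O(L)$. By Cauchy–Schwarz, $\nabla l(\gamma_0)=n\hat\Sigma_{12}^\top\lambda+O(L)$. Since $n^{1/2}\|\bar g\|=O(L^{1/2})$, Condition 4 gives, in Euclidean norm,

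$$
n^{-1/2}\nabla l(\gamma_0)=\xi+O(1),\qquad\xi=n^{1/2}\Sigma_{12}^\top\Sigma_{11}^{-1}\bar g(\gamma_0).
$$

Put $\zeta_M=\Omega_M^{-1/2}\xi_M$, and fix a small $\eta>0$. By (S7), for large $n$ and all correct $M$,

$$
\Lambda_M+C\epsilon\Lambda_M^{1/2}\le(1+\eta)\|\zeta_M\|^2+C_\eta .
$$

With $p_0=|M_0|$, Theorem 2 therefore gives, for $M\supsetneq M_0$,

$$
\frac{P(M\mid D)}{P(M_0\mid D)}\le C_\eta^{\,p}\,n^{-(p-p_0)/2}\exp\{(1+\eta)\|\zeta_M\|^2/2\}. \tag{S15}
$$

The vector $\zeta_M$ has identity covariance. It is a sum of independent centred vectors of norm at most $C(b/n)^{1/2}$. Apply Bernstein's inequality on an $\eta$-net of the unit sphere. Since $Lb\log n/n\to0$, for large $n$ we have

$$
P(\|\zeta_M\|^2>x)\le(3/\eta)^pe^{-(1-3\eta)x/2},\qquad0\le x\le4p\log n .
$$

There are at most $L^p$ candidates of size $p$. So, with probability tending to one, $\|\zeta_M\|^2\le4p\log n$ for all $M$. Integrating the tail bound gives

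$$
E\big[\exp\{(1+\eta)\|\zeta_M\|^2/2\};\ \|\zeta_M\|^2\le4p\log n\big]\le n^{9\eta p}.
$$

Write $j=p-p_0\ge1$, so that $p\le(p_0+1)j$. The sum of the right sides of (S15), restricted to this event, has expectation at most

$$
\sum_{j\ge1}\big\{Ln^{-1/2}(C_\eta n^{9\eta})^{p_0+1}\big\}^j .
$$

Since $L\le n^{(1-\delta)/2}$, this tends to zero for small enough $\eta$.

If $M$ is incorrect, $\|\gamma-\gamma_0\|$ is bounded away from zero on $\Theta_M$. By (S11), $\int_{\Theta_M}m_n\le m_n(\gamma_0)e^{-cnr}$. The total odds of the incorrect candidates against $M_0$ are thus at most $C2^Ln^{p_0/2}e^{-cnr}$. This tends to zero because $nr\ge(nL)^{1/2}$.

Finally, (S15) also bounds $\exp[\{\mathrm{ELCIC}(M_0)-\mathrm{ELCIC}(M)\}/2]$ for $M\supsetneq M_0$, and (S10) excludes the incorrect candidates. This proves the statement about ELCIC. ∎

### S1.4 Proof of Theorem 4

Put $V=\sum_ig_ig_i^\top$, $a_i=V^{-1/2}g_i$ and $Q(\gamma)=n^2\bar g^\top V^{-1}\bar g$. Under Condition 5(b), $V/n$ converges uniformly in probability to $Egg^\top$ (van der Vaart and Wellner, 1996, Section 2.10). Square integrability of the envelope then gives $\rho:=\sup_\gamma\max_i\|a_i\|^2=o_p(1)$.

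Let $\phi_\gamma$ be the density of $\sum_i(E_i-1)a_i$. Its characteristic function converges to $e^{-\|t\|^2/2}$ and is dominated as in (S2). So $\phi_\gamma$ converges to the standard normal density, uniformly in its argument and in $\gamma$.

Now tilt $\phi_\gamma$ by $e^{u^\top z}$ for a unit vector $u$. When $\rho\le1/4$, the normalizing constant is $\prod_ie^{-u^\top a_i}(1-u^\top a_i)^{-1}\le e$. The tilted law is a translate of that of $\sum_iE_ia_i/(1-u^\top a_i)$. For small $\rho$, its density is uniformly bounded, by (S2) evaluated at $2t/3$. Choosing $u=z/\|z\|$ gives $\phi_\gamma(z)\le Ce^{-\|z\|}$.

With $Y$ as in Section S1.1,

$$
(\det V)^{1/2}m_n(\gamma)=E\,\phi_\gamma\{-V^{-1/2}(n\bar g+Y)\},
$$

where the expectation is over $Y$. By Jensen's inequality and Condition 5(a), $E\|Y\|^{L+1}$ is bounded in $\gamma$. Splitting according to whether $\|V^{-1/2}Y\|\le Q^{1/2}/2$ gives the second of the following two bounds. Both hold uniformly in $\gamma$, the second with probability tending to one:

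$$
(\det V)^{1/2}m_n=(2\pi)^{-L/2}e^{-Q/2}+o_p(1), \tag{S16}
$$

$$
(\det V)^{1/2}m_n\le C\{e^{-Q^{1/2}/2}+(1+nQ)^{-(L+1)/2}\}. \tag{S17}
$$

For an incorrect candidate, $\inf Q\ge cn$ with probability tending to one. Hence $\int m_n\omega_M=O_p(n^{-L/2-L-1})$.

For a correct candidate, put $t=n^{1/2}(\gamma-\gamma^*)$. Condition 5 gives $\|Eg(D_1,\gamma)\|\ge c\|\gamma-\gamma_0\|$, so $Q^{1/2}\ge c\|t\|-O_p(1)$ uniformly. Stochastic equicontinuity gives

$$
Q=Q^*+t^\top\Omega t+o_p(1)
$$

on bounded sets of $t$, where $Q^*=O_p(1)$ does not depend on $t$. The right side of (S17) is at most $C(1+Q^{1/2})^{-L-1}$. Since $p\le L$, large $t$ contribute negligibly to the integral. By (S16), the rescaled integrand converges in $L_1$, which gives the normal approximation and

$$
\int m_n\omega_M=\frac{\omega_M(\gamma_0)\,e^{-Q^*/2}\,(2\pi/n)^{p/2}}{(2\pi n)^{L/2}(\det\Sigma_{11}\det\Omega)^{1/2}}\{1+o_p(1)\}. \tag{S18}
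$$

Since $\rho=o_p(1)$, Taylor expansion of the concave dual problem gives $2l=Q+o_p(1)$ uniformly where $Q$ is bounded. Taking $\lambda=nV^{-1}\bar g/Q^{1/2}$ gives $l\ge Q^{1/2}-1$ everywhere. Hence $2\inf l=Q^*+o_p(1)$. This proves (2.4) and the plug-in statement. Comparing powers of $n$ across candidates proves the concentration statement. ∎

### S1.5 Proof of Theorem 5

The function $\varphi_\gamma$ factors over the strata, and the $j$th factor is $O(t_j^{-2})$. So Condition 1 holds.

Let $a_j$ and $a_j'$ count the two signs in stratum $j\ge2$. By Chernoff's bound, all these counts equal $\{1+o_p(1)\}n/(4L)$, uniformly in $j$. By Chebyshev's inequality, $\sum_j(a_j-a_j')^2\le n$ with probability tending to one. The derivative of the first coordinate of $\bar g$ converges uniformly to $-\frac14\cos\gamma$, and the second moment of that coordinate converges uniformly to $\frac14$. These facts give Conditions 2 and 3.

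The dual problem for $l$ separates over strata. For $j\ge2$, changing $\gamma$ only rescales the observed values of $g$, so these strata contribute a constant. The first stratum is a regular scalar problem with information $\Omega=1/4$. The assertion about ELCIC follows with $Z_n=n^{1/2}\hat\gamma_{M_1}/2$.

Independence of the gamma process across strata gives $m_n=\prod_jm^{(j)}$. For $j\ge2$,

$$
m^{(j)}(\gamma)=L^{-1/2}q\,Ef_j(-qY),\qquad q=e^{\sin\gamma}.
$$

Here $f_j$ is the density of the difference of independent gamma variables with shapes $a_j$ and $a_j'$. The prior contribution $Y$ has an exponential moment, and its law is free of $j,n,\gamma$. For $y\ge0$, the convolution integral gives

$$
\frac{f_j(y)}{f_j(0)}=e^{-y}\sum_{k=0}^{a_j-1}\frac{(2y)^k}{k!}\prod_{i=0}^{k-1}\frac{a_j-1-i}{a_j+a_j'-2-i}.
$$

A symmetric formula holds for $y\le0$. Thus, uniformly in $j$, this ratio tends to one pointwise and is at most $e^{o_p(1)|y|}$.

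Since $\log f_j$ is concave, its derivative tends to zero locally uniformly. That derivative is bounded by one in absolute value, because $f_j$ is a convolution with the Laplace density. Dominated convergence now shows that $\partial_q\log Ef_j(-qY)=o_p(1)$, uniformly in $j$ and $q\in[e^{-1},e]$. Hence, uniformly in $\gamma$,

$$
\log\frac{m_n(\gamma)}{m_n(0)}=\log\frac{m^{(1)}(\gamma)}{m^{(1)}(0)}+\{1+o_p(1)\}L\sin\gamma. \tag{S19}
$$

Apply Section S1.2 to the first equation alone, and put $t=n^{1/2}\gamma$. For $|\gamma|\le n^{-1/4}$, the first term on the right of (S19) is $Z_nt/2-t^2/8+o_p(1)(1+t^2)$. Elsewhere it is at most $-cn^{3/4}|\gamma|$, with probability arbitrarily close to one.

If $L/n^{1/2}\to\kappa$, the posterior odds are therefore

$$
\frac{1+o_p(1)}{2n^{1/2}}\int e^{(Z_n/2+\kappa)t-t^2/8}dt=\{1+o_p(1)\}\Big(\frac{2\pi}n\Big)^{1/2}e^{(Z_n+2\kappa)^2/2}.
$$

If $L/(n\log n)^{1/2}\to\infty$, restrict the integral to $1\le t/(\log n)^{1/2}\le2$. With probability tending to one, the log odds are then at least $\frac12L(\log n/n)^{1/2}-C\log n$, which diverges. ∎

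### S1.6 Verification for Case 1

For a fixed unit $u$, the function $\{\sum_i(u^\top X_i)^4\}^{1/4}$ is convex and 1-Lipschitz in the bounded independent entries of the design. Its mean is $O(n^{1/4})$. Talagrand's concentration inequality and a net of the sphere give

$$
\sup_u\sum_i(u^\top X_i)^4\le C(n+L^2)
$$

with probability tending to one. With Hölder's inequality, this gives the upper bounds in Condition 2(b) and the third-moment bound in Condition 4. Standard sub-Gaussian net arguments show that $\|\bar g(\gamma_0)\|$ and the two matrix errors in Condition 4 are at most $C(L/n)^{1/2}$ with probability tending to one. See Vershynin (2018, Chapters 4 and 5) for these inequalities.

For the lower bounds, consider the events

$$
\{|u^\top X|\ge\tfrac12,\ |Y-\mu(X^\top\gamma)|\ge c\},\qquad\{|u^\top X|\ge\tfrac12,\ |X^\top\gamma|\le C\}.
$$

By the Paley–Zygmund and Chebyshev inequalities and the variance assumption, their probabilities are bounded below uniformly in $(u,\gamma)$. They form classes of Vapnik–Chervonenkis dimension $O(L)=o(n)$, so their empirical frequencies are also uniformly bounded below.

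The first class gives the lower bound in Condition 2(b). The second gives $-\partial\bar g/\partial\gamma^\top\succeq cI$ on $\Theta$, and hence Condition 3. The same probability bound under $\alpha/A$ gives (2.2) when $A/L$ is a large constant. Condition 2(c) follows from bounded fourth moments, and the remaining parts of Condition 1 are immediate. ∎
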